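# Quadratically Constrained Convex Reformulations that Approach the Best Indefinite Perspective Bound for Semi-Continuous Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Jiang proved that a convex quadratic program with bounded semi-continuous variables has a quadratically constrained convex reformulation (QCCR) whose root bound is at least the best perspective bound. That bound extracts a diagonal matrix from the Hessian and requires the remainder to be positive semidefinite. We allow the remainder to have r negative eigenvalues. For fixed r and ε > 0, and arbitrary linear side constraints, we construct a QCCR that is at least as tight as theirs. Up to an additive tolerance δ, it attains a fraction 1−ε of the improvement given by the best such indefinite decomposition. The construction solves semidefinite programs whose number and size are polynomial in the dimensions, the logarithms of the data and log(1/δ). Without side constraints, the bound closes a fraction (1−ε)min{1, λ_{r+1}} of the integrality gap, up to δ, where λ_{r+1} is the (r+1)st smallest eigenvalue of the Hessian scaled to unit diagonal. Achieving ε = 0 is NP-hard already for r = 1.

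## 1. Introduction

A buy-in threshold for an asset, or a minimum output level for a generator, confines a variable to a set $\{0\}\cup[\alpha,\beta]$. With such semi-continuous variables, a convex quadratic program takes the form

$$
\text{(P)}\qquad \min\{f(x)=x^TQx+c^Tx \mid (x,y)\in\mathcal F\},
$$

$$
\mathcal F=\{(x,y)\in\mathbb R^n\times\{0,1\}^n \mid Ax+By\le d,\ \alpha_iy_i\le x_i\le\beta_iy_i,\ i=1,\dots,n\}.
$$

Here $Q\succeq0$ and $0<\alpha_i\le\beta_i$. There are $m$ side constraints $Ax+By\le d$, and we assume $\mathcal F\neq\emptyset$. Let $\overline{\mathcal F}$ be the polytope obtained by relaxing $y$ to $[0,1]^n$, and let $v_0$ be the minimum of $f$ over it.

The standard way to raise $v_0$ is the perspective reformulation [8, 11]. With $\psi_i(x,y)=x_i^2/y_i-x_i^2$, where $0/0=0$, its continuous relaxation is

$$
(\mathrm{PR}(\rho))\qquad \min\Big\{f(x)+\sum_{i=1}^n\rho_i\psi_i(x,y)\ \Big|\ (x,y)\in\overline{\mathcal F}\Big\}.
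$$

Each $\psi_i$ vanishes on $\mathcal F$. The global minimum is therefore a lower bound on (P) for every $\rho\ge0$, whether or not the objective is convex. Define

$$
\Omega_r=\{\rho\in\mathbb R^n_+\mid Q-\operatorname{diag}(\rho)\text{ has at most }r\text{ negative eigenvalues}\},
$$

$$
(\mathrm{BPR}_r)\qquad \sup\{v(\mathrm{PR}(\rho))\mid\rho\in\Omega_r\}.
$$

These bounds are nondecreasing in $r$. Since $\psi_i\ge\alpha_i^2y_i(1-y_i)$ on the compact set $\overline{\mathcal F}$, letting $\rho\to\infty$ gives $v(\mathrm{BPR}_n)=v(\mathrm P)$.

The case $r=0$ is well understood. Zheng, Sun and Li [22] compute $v(\mathrm{BPR}_0)$ by a semidefinite program (SDP), and Wu et al. [20] attain it with a convex quadratic objective. Zheng and Jiang [21] introduced a quadratically constrained convex reformulation (QCCR) with one surrogate constraint. Their main theorem states that its best bound, denoted by $v(\mathrm{BQR})$ and computed by an SDP, satisfies

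$$
v(\mathrm{BQR})\ge v(\mathrm{BPR}_0).\tag{1}
$$

Stronger relaxations for general $Q$ have been built from convex hulls in two variables [1, 9, 14]. Exact or approximate descriptions and algorithms are also available for low-rank or sparse structure [4, 5].

In this paper, we extend (1) to every fixed $r$. For fixed $r$ and $\varepsilon>0$, and any $\delta>0$, Theorem 3 constructs a QCCR, still with one surrogate constraint, whose best bound is at least

$$
\max\{v(\mathrm{BQR}),\ v_0+(1-\varepsilon)(v(\mathrm{BPR}_r)-v_0)-\delta\}.\tag{2}
$$

The construction solves polynomially many SDPs of polynomial size. For $r\ge1$, both the inner and the outer problem in $(\mathrm{BPR}_r)$ can be nonconvex. We solve neither: one reformulation competes with all $\rho\in\Omega_r$ at once. Corollary 1 turns (2) into a guaranteed fraction of the gap. In Example 1, (2) closes almost the whole gap, while the reformulation of [21] and the relaxations built from two-variable hulls close none of it.

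The closest result in spirit is due to Guruswami and Sinop [12]. For purely discrete problems with positive semidefinite objectives, they obtain the ratio $(1+\varepsilon)/\min\{1,\lambda_{r+1}\}$ from the Lasserre hierarchy by conditioning on a few variables. In [13] they generate only the part of the hierarchy that the rounding needs. We borrow their idea of explaining a second-moment matrix by a few columns. A finite disjunction cannot fix the value of a continuous variable, so we instead subdivide the ranges of regression functions, chosen by determinant maximization.

Our other ingredients are disjunctive programming [2], its use with solution-dependent directions for quadratic cuts [16], products of linear constraints [17], and leverage-score sampling [7]. Subdividing a few concave directions goes back at least to Vavasis [19]; see [6] for recent work. There the objective is given and the error is relative to its range. In (2) the decomposition is unknown and the error is relative to the improvement over $v_0$.

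### 1.1. Structure of the paper

Section 2 defines the disjunctive QCCR, and Section 3 finds its best parameters by an SDP. Section 4 proves (2) and its consequences. Section 5 shows that the restrictions on $r$ and $\varepsilon$ are necessary, and Section 6 concludes.

*Notations:* $v(\cdot)$ is the optimal value of a problem, $e$ is the all-one vector, and $\langle Q,M\rangle=\operatorname{tr}(QM)$. A *quadratic* is a polynomial in $(x,y)$ of degree at most two. We fix a minimizer $(\bar x,\bar y)$ of $f$ over $\overline{\mathcal F}$ and put $u=x-\bar x$. As in [21], we treat SDPs as solved exactly and measure effort by their number and size. We give no bit-complexity analysis.

## 2. The disjunctive QCCR for problem (P)

We follow the three steps of [21]: generate valid quadratic inequalities, surrogate them, and optimize the parameters. The change is in the first step.

A *cell* is a polytope $C\subseteq\overline{\mathcal F}$ given by a list of affine inequalities $\ell_a\ge0$. The list includes $1\ge0$ and the inequalities defining $\overline{\mathcal F}$. Let $\Sigma(C)$ be the cone of quadratics

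$$
\sigma+\sum_{a,b}\pi_{ab}\ell_a\ell_b+\sum_{i=1}^n\big[\mu_i(y_i^2-y_i)+\mu_i'(x_i-x_iy_i)\big],
$$

where $\sigma$ is a sum of squares of affine functions, $\pi\ge0$, and $\mu,\mu'$ are free. These quadratics are nonnegative on $\mathcal F\cap C$.

A *cover* $\mathcal C$ is a finite set of cells whose union contains $\mathcal F$. Every member of $N(\mathcal C)=\bigcap_{C\in\mathcal C}\Sigma(C)$ is nonnegative on $\mathcal F$. For a nonempty finite family $\mathcal D$ of covers, put $N(\mathcal D)=\sum_{\mathcal C\in\mathcal D}N(\mathcal C)$. For $p\in N(\mathcal D)$, consider

$$
(\mathrm{MIQCP}(p))\qquad \min\{\tau+c^Tx\mid x^TQx\le\tau,\ \ x^TQx-p(x,y)\le\tau,\ \ (x,y)\in\mathcal F\}.
$$

Writing $\overline{\mathrm{MIQCP}}(p)$ for its continuous relaxation, the "best" disjunctive reformulation is defined by

$$
(\mathrm{BDR}(\mathcal D))\qquad \sup\{v(\overline{\mathrm{MIQCP}}(p))\mid p\in N(\mathcal D),\ x^TQx-p\text{ is convex}\}.
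$$

**Theorem 1.** *For every $p\in N(\mathcal D)$, $v(\mathrm{MIQCP}(p))=v(\mathrm P)$. Moreover, $v(\mathrm{BQR})\le v(\mathrm{BDR}(\mathcal D))\le v(\mathrm P)$.*

**Proof.** On $\mathcal F$, the first quadratic constraint implies the second. This gives the equality and the upper bound. By [21, Theorem 2], the weight of $x^TQx-\tau$ in the surrogate constraint of (BQR) can be taken to be one. That constraint then has the form above, with $p$ a combination of $y_i^2-y_i$, $x_i-x_iy_i$ and nonnegative multiples of $(x_i-\alpha_iy_i)(\beta_iy_i-x_i)$. Such a $p$ lies in every $\Sigma(C)$. □

## 3. The "best" reformulation

In this section, we reduce $(\mathrm{BDR}(\mathcal D))$ to an SDP and describe its dual.

Let $R(C)$ be the set of linear functionals $E$ on quadratics that satisfy $E(1)=1$ and are nonnegative on $\Sigma(C)$. We call $(Ex,Ey)$ the *mean* of $E$. It lies in $C$. On affine functions, $\operatorname{Cov}_E(\phi,\phi')=E(\phi\phi')-E\phi\,E\phi'$ is a positive semidefinite bilinear form, and we write $\operatorname{Var}_E\phi=\operatorname{Cov}_E(\phi,\phi)$. Define

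$$
K(\mathcal C)=\operatorname{conv}\bigcup_{C\in\mathcal C}R(C),\qquad K(\mathcal D)=\bigcap_{\mathcal C\in\mathcal D}K(\mathcal C).
$$

Evaluation at any point of $\mathcal F$ belongs to $K(\mathcal D)$.

The cone $\Sigma(C)$ contains $\beta_i^2-x_i^2$ and $1-y_i^2$. For any quadratic $p$, the quadratic $p+t(1+\|x\|^2+\|y\|^2)$ is a sum of squares when $t$ is large. Hence $1$ is an interior point of $\Sigma(C)$, and $R(C)$ is compact. Homogenizing the constraints of each $R(C)$ gives a semidefinite representation of the compact set $K(\mathcal D)$. Its size is polynomial in the total size of the lists of the cells.

**Theorem 2.** *Let $\ell_a\ge0$ be the inequalities defining $\overline{\mathcal F}$, and consider the SDP*

$$
(\mathrm{CP})\qquad\sup\Big\{\gamma\ \Big|\ f-p-\gamma-\sum_a\pi_a\ell_a\text{ is a sum of squares},\ \ p\in N(\mathcal D),\ \pi\ge0\Big\}.
$$

*Every feasible solution gives a convex reformulation $(\mathrm{MIQCP}(p))$ with continuous relaxation bound at least $\gamma$, and*

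$$
v(\mathrm{CP})=v(\mathrm{BDR}(\mathcal D))=\min\{E(f)\mid E\in K(\mathcal D)\}.
$$

**Proof.** For a feasible solution, $x^TQx-p$ differs from a sum of squares by an affine function, and $f-p\ge\gamma$ on $\overline{\mathcal F}$. This proves the first claim and $v(\mathrm{CP})\le v(\mathrm{BDR}(\mathcal D))$.

Next let $E\in K(\mathcal D)$, and let $p$ be feasible for $(\mathrm{BDR}(\mathcal D))$. The value of a convex quadratic $q$ at the mean of $E$ is at most $E(q)$, and $E(p)\ge0$. So the mean of $E$, with $\tau=E(x^TQx)$, is feasible for $\overline{\mathrm{MIQCP}}(p)$ and has value $E(f)$. Thus $v(\mathrm{BDR}(\mathcal D))\le\gamma^*$, where $\gamma^*$ is the minimum in the statement.

Finally, the cones $\Sigma(C)$ share the interior point $1$. The dual cone of $N(\mathcal C)$ is therefore the sum of their dual cones, which is the cone over $K(\mathcal C)$. Hence the dual cone of $N(\mathcal D)$ is the cone over $K(\mathcal D)$, and $f-\gamma^*$ lies in the closure of $N(\mathcal D)$. Since $1$ is interior, $f-\gamma\in N(\mathcal D)$ for every $\gamma<\gamma^*$. This gives $v(\mathrm{CP})\ge\gamma^*$. □

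Compressing a known root bound into one constraint is not difficult; even a linear cut would do, and see [10] for 0–1 problems. The real task is to find a small family $\mathcal D$ whose bound is provably strong.

## 4. Tightness of the disjunctive QCCR

Can a family of polynomial size compete with every $\rho\in\Omega_r$? The next theorem shows that it can. For $\delta>0$, put

$$
L=\log\big(2+n+\|Q\|+\|c\|+\|\beta\|+1/\min_i\alpha_i+1/\delta\big).
$$

**Theorem 3.** *Fix an integer $r\ge1$ and $0<\varepsilon<1$. For every instance of (P) with $n\ge r$ and every $\delta>0$, one can construct a family $\mathcal D$ with*

$$
v(\mathrm{BDR}(\mathcal D))\ge\max\{v(\mathrm{BQR}),\ v_0+(1-\varepsilon)(v(\mathrm{BPR}_r)-v_0)-\delta\}.
$$

*The number and sizes of the SDPs solved, and the size of the final problem (CP), are polynomial in $n$, $m$ and $L$. The degree is $O(r^2+r/\varepsilon^2)$.*

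We prepare the proof with three lemmas. For a functional $E$ as in Section 3, write $G(E)=E(f)-v_0$ and $M(E)=E(uu^T)\succeq0$. Optimality of $\bar x$ gives

$$
G(E)=\nabla f(\bar x)^T(Ex-\bar x)+\langle Q,M(E)\rangle\ge\langle Q,M(E)\rangle.\tag{3}
$$

**Lemma 1.** *Let $\rho\in\Omega_r$ and $D=\operatorname{diag}(\rho)$. There is $V\in\mathbb R^{n\times r}$ with $V^TV=I$ and*

$$
Q\succeq D^{1/2}(I-VV^T)D^{1/2}.
$$

**Proof.** Suppose $\rho>0$. The matrix $D^{-1/2}QD^{-1/2}$ is positive semidefinite. By Sylvester's law of inertia, it has at most $r$ eigenvalues below one. Let $V$ consist of orthonormal eigenvectors for its $r$ smallest eigenvalues. In general, apply this to $Q+sI$ and $D+sI$, let $s\downarrow0$, and take a convergent subsequence of the matrices $V$. □

Given $\rho$ and $V$, we use the following vectors of linear forms in $u$:

$$
w=D^{1/2}u,\qquad t=V^Tw,\qquad a=w-Vt.\tag{4}
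$$

Lemma 1 says that $u^TQu-\sum_ia_i^2$ is a positive semidefinite form. Hence every $E\in R(C)$ satisfies

$$
E(f)\ge f(Ex)+\sum_i\operatorname{Var}_Ea_i.\tag{5}
$$

Our covers come from geometric grids. The *$\eta$-grid with base $b>0$* consists of the points $\pm b((1+\eta)^j-1)$, $j=0,1,\dots$. Consecutive points $l<h$ satisfy

$$
h-l\le\eta(b+|\xi|)\quad\text{for all }\xi\in[l,h].\tag{6}
$$

For $\eta\le1$, enclosing an interval $[-U,U]$ takes $O(\eta^{-1}\log(2+U/b))$ points.

Suppose several affine functions of $x$ all depend on the same $k$ linear forms. Give each function a grid, truncated just beyond its range on $\overline{\mathcal F}$, and let $H$ be the total number of grid points. The level hyperplanes of the nonconstant functions cut the space into at most $(H+1)^k$ regions. These can be listed by linear programming, inserting one hyperplane at a time. On each closed region meeting $\overline{\mathcal F}$, every function stays between two consecutive grid points. Appending these bounds to $\overline{\mathcal F}$ gives a cell. We call the set of these cells a *grid cover*.

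**Lemma 2.** *Let $E\in R(C)$, and suppose that the list of $C$ contains $l\le s\le h$ for an affine function $s$. Then $\operatorname{Var}_Es\le(h-l)^2/4$. If $l,h$ are consecutive points of the $\eta$-grid with base $\alpha_i$, then*

$$
\operatorname{Var}_E(x_i-s)\ge(1-5\eta)\,\psi_i(Ex,Ey)-\eta\,E\big((x_i-s)^2\big).\tag{7}
$$

**Proof.** From $E((s-l)(h-s))\ge0$ we get $\operatorname{Var}_Es\le(Es-l)(h-Es)\le(h-l)^2/4$.

Let $\theta=Ey_i$. If $\theta\in\{0,1\}$, then $\psi_i(Ex,Ey)=0$ and (7) is clear. Otherwise put $z=Ex_i/\theta$ and $\omega=E(x_i-s)$. The identities $E(y_i^2)=Ey_i$ and $E(x_iy_i)=Ex_i$ give

$$
\operatorname{Var}_Ey_i=\theta(1-\theta),\qquad\operatorname{Cov}_E(x_i,y_i)=z\theta(1-\theta).
$$

Also $\psi_i(Ex,Ey)=z^2\theta(1-\theta)$.

Multiplying the bounds on $s$ by $y_i$ and by $1-y_i$ shows that $E(sy_i)/\theta$ and $E(s(1-y_i))/(1-\theta)$ both lie in $[l,h]$. Let $\kappa$ be the first minus the second, so that $\operatorname{Cov}_E(s,y_i)=\kappa\theta(1-\theta)$. Since $z\ge\max\{\alpha_i,Ex_i\}$, (6) gives

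$$
|\kappa|\le\eta(\alpha_i+|Es|)\le\eta(2z+|\omega|).
$$

By the Cauchy–Schwarz inequality, $\operatorname{Var}_E(x_i-s)\ge\theta(1-\theta)(z-\kappa)^2$. Moreover,

$$
(z-\kappa)^2\ge(1-4\eta)z^2-2\eta z|\omega|\ge(1-5\eta)z^2-\eta\omega^2 .
$$

Since $\omega^2\le E((x_i-s)^2)$, (7) follows. □

If $\rho$ were known, we could subdivide along the forms $t$ in (4). We now define covers that do not depend on $\rho$. Fix $0<\eta\le1/5$ and

$$
k=\lceil12r\max\{r,\eta^{-2}\}\rceil .
$$

A matrix $M\succ0$ defines the Euclidean norm $\|g^Tu\|_M=(g^TMg)^{1/2}$ on linear forms in $u$. For $T\subseteq\{1,\dots,n\}$ with $1\le|T|\le k$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_i\mid i\in T\}$. Let $\phi_1,\dots,\phi_{|T|}$ be an orthonormal basis of this span. Define $\mathcal C(M,T)$ as the grid cover generated by

- the functions $s_i=\bar x_i+\Pi u_i$, $i=1,\dots,n$, each with the $\eta$-grid with base $\alpha_i$;
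- the functions $\phi_1,\dots,\phi_{|T|}$, each with the $(\eta/k)$-grid with base $1$.

All these functions depend only on the variables $x_i$ with $i\in T$.

**Lemma 3.** *For every $M\succ0$ and $\rho\in\Omega_r$ there is $T$, with $1\le|T|\le k$, such that every $E\in K(\mathcal C(M,T))$ with $M(E)\preceq4M$ satisfies*

$$
G(E)\ge(1-5\eta)\big(v(\mathrm{PR}(\rho))-v_0\big)-48\eta\langle Q,M\rangle .
$$

**Proof.** We use the notation (4) and put $\Gamma=\langle Q,M\rangle$. On vectors of forms, $\Pi$ and $\Pi^\perp=I-\Pi$ act entrywise, and squared norms are summed over the entries. Lemma 1 gives $\|a\|_M^2\le\Gamma$. The proof has three parts.

*Choice of $T$.* Let $V_i^T$ be the $i$th row of $V$. Then $w_i=V_i^Tt+a_i$ and $\sum_iV_ia_i=0$. Draw $i_1,\dots,i_k$ independently with probabilities $q_i=\|V_i\|^2/r$, and set

$$
S=\frac1k\sum_{j=1}^k\frac{V_{i_j}V_{i_j}^T}{q_{i_j}},\qquad b=\frac1k\sum_{j=1}^k\frac{V_{i_j}a_{i_j}}{q_{i_j}} .
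$$

The expectations of $S$ and $b$ are $I$ and $0$. By independence, the expectation of $\|S-I\|_F^2$ is at most $r^2/k$, and that of $\|b\|_M^2$ is at most $r\Gamma/k$. By Markov's inequality, some outcome satisfies both

$$
\|S-I\|_F^2\le3r^2/k\le1/4,\qquad\|b\|_M^2\le3r\Gamma/k .
$$

Let $T$ be the set of indices in this outcome. The entries of $St+b=\frac1k\sum_jV_{i_j}w_{i_j}/q_{i_j}$ lie in the range of $\Pi$. Hence $\Pi^\perp t=-S^{-1}\Pi^\perp b$. Since $\|S^{-1}\|\le2$ and $V^TV=I$,

$$
\|\Pi^\perp Vt\|_M^2=\|\Pi^\perp t\|_M^2\le12r\Gamma/k\le\eta^2\Gamma.\tag{8}
$$

*Variation within cells.* Write $E=\sum_j\theta_jE_j$ as a convex combination, with $E_j\in R(C_j)$ and $C_j\in\mathcal C(M,T)$. Let $(x^j,y^j)$ be the mean of $E_j$. Define a seminorm on linear forms by $\|\phi\|_*^2=\sum_j\theta_j\operatorname{Var}_{E_j}\phi$. The hypothesis on $M(E)$ gives

$$
\|\phi\|_*^2\le E(\phi^2)\le4\|\phi\|_M^2.\tag{9}
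$$

For a basis form $\phi_l$, Lemma 2 and (6) give

$$
\operatorname{Var}_{E_j}\phi_l\le\frac{\eta^2}{4k^2}\big(1+|E_j\phi_l|\big)^2\le\frac{\eta^2}{2k^2}\big(1+E_j(\phi_l^2)\big).
$$

Averaging and using $E(\phi_l^2)\le4$ yields $\|\phi_l\|_*\le2\eta/k$. Expanding in this basis, we obtain

$$
\|\Pi\phi\|_*\le2\eta\|\phi\|_M\quad\text{for every linear form }\phi.\tag{10}
$$

*Recovery of the perspective terms.* We have $\Pi^\perp w=a-\Pi a+\Pi^\perp Vt$. By (8)–(10), $\|\Pi^\perp w\|_*\le\|a\|_*+4\eta\sqrt\Gamma$. Since $\|a\|_*\le2\sqrt\Gamma$ by (9),

$$
\|\Pi^\perp w\|_*^2\le\|a\|_*^2+32\eta\Gamma .
$$

Also, (8) and (9) give

$$
\sum_iE\big((\Pi^\perp w_i)^2\big)\le4\|\Pi^\perp a+\Pi^\perp Vt\|_M^2\le4(1+\eta)^2\Gamma\le16\Gamma .
$$

Now $\sqrt{\rho_i}\,(x_i-s_i)=\Pi^\perp w_i$. Apply (7) to $E_j$ and $s_i$, multiply by $\theta_j\rho_i$, and sum. The last two estimates yield

$$
(1-5\eta)\sum_j\theta_j\sum_i\rho_i\psi_i(x^j,y^j)\le\|a\|_*^2+48\eta\Gamma .
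$$

On the other hand, (5) gives $G(E)\ge\sum_j\theta_j(f(x^j)-v_0)+\|a\|_*^2$. Since $f(x^j)\ge v_0$,

$$
G(E)+48\eta\Gamma\ge(1-5\eta)\sum_j\theta_j\Big[f(x^j)+\sum_i\rho_i\psi_i(x^j,y^j)-v_0\Big].
$$

Each $(x^j,y^j)$ lies in $\overline{\mathcal F}$, so each bracket is at least $v(\mathrm{PR}(\rho))-v_0$. □

To use Lemma 3, the matrix $M$ must control a solution of the relaxation that is itself built from $M$. Determinant maximization resolves this circularity.

**Proof of Theorem 3.** Set $\eta=\varepsilon/102$ and $\delta'=\delta/(1+\operatorname{tr}Q)$. Let $\mathcal D_0$ contain only the cover $\{\overline{\mathcal F}\}$. For $\nu=0,1,\dots$, perform the following round.

1. Compute $g_\nu=\min\{G(E)\mid E\in K(\mathcal D_\nu)\}$. Let $\gamma_\nu$ be the least number of the form $\delta(1+\eta)^j$, $j=0,1,\dots$, that is at least $g_\nu$.
2. Let $E_\nu$ maximize $\det(M(E)+\delta'I)$ over $\{E\in K(\mathcal D_\nu)\mid G(E)\le\gamma_\nu\}$. Put $M_\nu=M(E_\nu)+\delta'I$.
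3. If $\nu\ge1$, $\gamma_\nu=\gamma_{\nu-1}$ and $\det M_\nu\ge\frac12\det M_{\nu-1}$, stop and return $\mathcal D=\mathcal D_\nu$.
4. Otherwise, form $\mathcal D_{\nu+1}$ by adding the covers $\mathcal C(M_\nu,T)$ for all $T$ with $1\le|T|\le k$.

Step 2 is an SDP, because the hypograph of $\det^{1/n}$ is semidefinite representable [3].

We first bound the effort. The numbers $g_\nu$ are nondecreasing and at most $v(\mathrm P)-v_0\le\|Q\|\|\beta\|^2+\|c\|\|\beta\|$. So $\gamma_\nu$ takes $O(L/\eta)$ values. From $E(x_i^2)\le\beta_iEx_i$ and $0\le\bar x_i,Ex_i\le\beta_i$ we get $E(u_i^2)\le\beta_i^2$. Hence

$$
\delta'I\preceq M_\nu\preceq(\|\beta\|^2+\delta')I.\tag{11}
$$

While $\gamma_\nu$ stays constant, each nonfinal round at least halves the determinant. By (11), this can happen $O(nL)$ times in succession. There are thus $O(nL^2/\eta)$ rounds.

By (11), every linear form satisfies $|\phi|\le\|\phi\|_{M_\nu}\|\beta\|/\sqrt{\delta'}$ on $\overline{\mathcal F}$, and $\|\Pi u_i\|_{M_\nu}^2\le\|\beta\|^2+\delta'$. Each grid therefore needs $O(kL/\eta)$ points. A round adds at most $n^k$ covers, each with $(O((n+k)kL/\eta))^k$ cells. This proves the size claims.

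We now prove the bound. Let $\nu$ be the final round and $\gamma=\gamma_\nu=\gamma_{\nu-1}$. The functional $E_\nu$ is feasible in Step 2 of round $\nu-1$. First-order optimality for $\log\det$ in that round gives $\operatorname{tr}(M_{\nu-1}^{-1}M_\nu)\le n$. With the stopping rule, the eigenvalues $\mu_i>0$ of $M_{\nu-1}^{-1}M_\nu$ satisfy

$$
\sum_i(\mu_i-1-\ln\mu_i)\le\ln2 .
$$

Every term is nonnegative, and $\mu-1-\ln\mu>\ln2$ for $\mu\ge4$. Thus $M(E_\nu)\preceq M_\nu\preceq4M_{\nu-1}$.

By (3), $\langle Q,M_{\nu-1}\rangle\le\gamma+\delta\le2\gamma$. The functional $E_\nu$ lies in $K(\mathcal C(M_{\nu-1},T))$ for every $T$, and $G(E_\nu)\le\gamma$. Lemma 3 therefore applies to every $\rho\in\Omega_r$ and gives

$$
(1-5\eta)\big(v(\mathrm{BPR}_r)-v_0\big)\le(1+96\eta)\gamma\le(1+96\eta)(1+\eta)(g_\nu+\delta).
$$

Consequently $g_\nu\ge(1-102\eta)(v(\mathrm{BPR}_r)-v_0)-\delta$. By Theorem 2, $v(\mathrm{BDR}(\mathcal D))=v_0+g_\nu$. Theorem 1 supplies the comparison with $v(\mathrm{BQR})$. □

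When a positive $\rho$ is given, a single cover suffices. Its size is polynomial in $1/\varepsilon$ as well, and no additive tolerance is needed.

**Theorem 4.** *Let $1\le r\le n$, let $\rho\in\Omega_r$ be positive, and let $0<\varepsilon<1$. Put $D=\operatorname{diag}(\rho)$ and $L_\rho=\log(2+\|D^{1/2}\beta\|/\min_i\sqrt{\rho_i}\,\alpha_i)$. There is a grid cover $\mathcal C$ with $(O(nL_\rho/\varepsilon))^r$ cells such that*

$$
v(\mathrm{BDR}(\{\mathcal C\}))\ge v_0+(1-\varepsilon)\big(v(\mathrm{PR}(\rho))-v_0\big).
$$

**Proof.** Let $\eta=\varepsilon/6$ and $s_i=\bar x_i+(Vt)_i/\sqrt{\rho_i}$, so that $\sqrt{\rho_i}(x_i-s_i)=a_i$. These functions depend on the $r$ forms $t$, and $|s_i|\le2\|D^{1/2}\beta\|/\sqrt{\rho_i}$ on $\overline{\mathcal F}$. Giving $s_i$ the $\eta$-grid with base $\alpha_i$ produces a cover of the stated size. For a cell $C$ and $E\in R(C)$, (5) and (7) give

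$$
G(E)\ge(1-5\eta)\big(v(\mathrm{PR}(\rho))-v_0\big)-\eta\sum_iE(a_i^2).
$$

By Lemma 1 and (3), $\sum_iE(a_i^2)\le G(E)$. Hence $G(E)\ge(1-6\eta)(v(\mathrm{PR}(\rho))-v_0)$. This extends to $K(\mathcal C)$ by convex combination, and Theorem 2 applies. □

We next estimate how much of the gap is closed. Let $\mathcal S$ be the set $\mathcal F$ without its side constraints. Let $v(\mathrm{CH})$ be the infimum of the expected value of $f$ over finitely supported distributions on $\mathcal S$ with mean in $\overline{\mathcal F}$. This is the bound given by the full convex envelope of $f$ over $\mathcal S$. It equals $v(\mathrm P)$ when there are no side constraints.

**Corollary 1.** *Suppose that $Q_{ii}>0$ for all $i$ and $1\le r<n$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the matrix $(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$.*

1. *For arbitrary side constraints,*
$$v(\mathrm{BPR}_r)-v_0\ge\min\{1,\lambda_{r+1}\}\,(v(\mathrm{CH})-v_0).$$
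2. *If the only side constraint is $e^Ty\le K_0$ with $K_0$ an integer, then*
$$v(\mathrm{BPR}_r)-v_0\ge\min\{1,\lambda_{r+1}/2\}\,(v(\mathrm P)-v_0).$$

*In each case, a single cover as in Theorem 4 raises the bound above $v_0$ by at least $1-\varepsilon$ times the right-hand side.*

**Proof.** Put $(\kappa,v^*)=(1,v(\mathrm{CH}))$ in the first case and $(\kappa,v^*)=(2,v(\mathrm P))$ in the second. Given $(x,y)\in\overline{\mathcal F}$, we construct a random binary vector $Y$ with mean $y$ and covariance matrix at most $\kappa\operatorname{diag}(y_i(1-y_i))$.

In the first case, round the coordinates independently. In the second, use dependent rounding [18]. While two coordinates are fractional, shift mass between them, with mean change zero, until one is integral. Round any last fractional coordinate alone. Since $K_0$ is an integer, $e^TY\le K_0$. The increments $\Delta$ are martingale differences with at most two nonzero entries, so $\Delta\Delta^T\preceq2\operatorname{diag}(\Delta_i^2)$. Summing expectations gives the covariance bound.

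Put $X_i=Y_ix_i/y_i$, with $X_i=0$ if $y_i=0$. Then $(X,Y)$ has mean $(x,y)$ and lies in $\mathcal S$, or in $\mathcal F$ in the second case. Taking the expectation of $f(X)$ gives

$$
v^*\le f(x)+\kappa\sum_iQ_{ii}\psi_i(x,y).
$$

Let $\theta=\min\{1,\lambda_{r+1}/\kappa\}$, which we may assume positive, and let $\rho_i=\kappa\theta Q_{ii}$. Then $\rho\in\Omega_r$. Since $f(x)\ge v_0$, we get $v(\mathrm{PR}(\rho))-v_0\ge\theta(v^*-v_0)$. Theorem 4 gives the last claim. □

The improvement over (1) can be the whole gap. This remains true if (BQR) is first strengthened by all valid quadratic inequalities in a bounded number of variables.

**Example 1.** Let $r\ge2$ be even, and split the $n$ indices into $r+1$ groups of equal size. Let $J$ be the orthogonal projector onto the $r$-dimensional space of vectors that are constant on groups and have sum zero. Its entries are $r/n$ within groups and $-1/n$ across groups. Take no side constraints and

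$$
Q=I-J,\qquad c=-2e,\qquad\alpha_i=2,\qquad\beta_i=2+1/r .
$$

Then $f(x)=(x-e)^TQ(x-e)-n$, so $v_0=-n$, attained at $(e,e/2)$.

A point of $\mathcal F$ with this value would be constant on groups, with the $r+1$ group values summing to $r+1$. Nonzero values are at least $2$, so at most $r/2$ of them are nonzero. Their sum is then at most $r+1/2$, a contradiction. Thus $v(\mathrm P)>v_0$. Since $\lambda_{r+1}=n/(n-r)>1$, Corollary 1 gives $v(\mathrm{BPR}_r)=v(\mathrm P)$. Our reformulation closes a fraction $1-\varepsilon$ of the gap.

Now let $E$ be expectation under $x=2y=e+g$, where $g$ is a centered Gaussian vector with covariance $(n/r)J$. Then $E(f)=v_0$, because $QJ=0$.

Any $r$ indices lie within some $r$ groups. Assign signs to these groups as follows. With probability $1-1/r$, choose a uniformly random sign vector with sum zero. Otherwise choose independent uniform signs. The signs have mean zero and pairwise correlation $-1/r$. Setting $x_i=2y_i=1\pm1$ according to the sign of the group gives a feasible distribution on these indices, with the same first and second moments as $E$.

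Hence $E(p)\ge0$ for every quadratic $p$ that is nonnegative on $\mathcal F$ and involves at most $r$ pairs $(x_i,y_i)$. By the argument in the second paragraph of the proof of Theorem 2, every QCCR built from such inequalities has bound $v_0$. In particular,

$$
v_0=v(\mathrm{BPR}_0)=v(\mathrm{BQR})<v(\mathrm{BPR}_r)=v(\mathrm P).
$$

The same $E$ is feasible for the semidefinite relaxations built from the two-variable hulls of [1, 14], so these also close none of the gap.

## 5. Limits of the reformulation

Inequality (1) has no loss $\varepsilon$, whereas Theorem 3 has one and also fixes $r$. Both restrictions are unavoidable. Part 1 below adapts a construction of Matsui [15].

**Theorem 5.** *For rational instances of (P), it is NP-hard to compute a number $\gamma\le v(\mathrm P)$ with either of the following guarantees:*

1. $\gamma\ge v(\mathrm{BPR}_1)-1/3$;
2. $\gamma\ge v_0+\frac12(v(\mathrm{BPR}_r)-v_0)-1/3$, *where $r$ is part of the input.*

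**Proof.** We take $\alpha=\beta=e$, so that $x=y$ and $\psi_i=x_i(1-x_i)$.

For part 1, take a graph on $N$ vertices. Use $n=N(N+1)/2$ variables $X_{ij}=X_{ji}$, and write $X_i=X_{ii}$. Impose $X_i+X_j-1\le X_{ij}\le\min\{X_i,X_j\}$ for $i\ne j$, and $X_{ij}=0$ on edges. The binary solutions encode the stable sets. With $b=2N^2(n!)^2$, define the concave function

$$
\Phi(X)=\sum_{i,j=1}^Nb^{i+j}X_{ij}-\Big(\sum_{i=1}^Nb^iX_i\Big)^2=\sum_{i,j=1}^Nb^{i+j}(X_{ij}-X_iX_j).
$$

On $\overline{\mathcal F}$, we have $X_{ij}=X_iX_j$ whenever $X_i$ or $X_j$ is binary. At a nonbinary vertex of $\overline{\mathcal F}$, let $l$ be the largest index with $X_l$ fractional. By Cramer's rule its denominator is at most $n!$, so

$$
\Phi(X)\ge b^{2l}/(n!)^2-N^2b^{2l-1}\ge N .
$$

The concave function $\Phi(X)-\sum_iX_i$ is therefore nonnegative at nonbinary vertices. Its minimum over $\overline{\mathcal F}$ is minus the stability number.

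Let $\omega=\sum_ib^{2i}$ and $f=\Phi-\sum_iX_i-\omega\sum_{i\le j}X_{ij}(1-X_{ij})$. Then $f$ is convex, $\omega e\in\Omega_1$, and the objective of $(\mathrm{PR}(\omega e))$ is $\Phi-\sum_iX_i$. So $v(\mathrm{BPR}_1)=v(\mathrm P)$ equals minus the stability number, and $\gamma$ determines it.

For part 2, take a subset-sum instance $a^Tx=b$ with positive integer data and $b\le a^Te$. Let $f(x)=(a^Tx-b)^2-b^2$, with no side constraints and $r=n$. Then $v_0=-b^2$ and $v(\mathrm{BPR}_n)=v(\mathrm P)$. The gap is zero if the instance is solvable and at least one otherwise. Hence $\gamma>v_0$ exactly when it is unsolvable. □

## 6. Concluding remarks

Positive semidefiniteness of $Q-\operatorname{diag}(\rho)$ is not needed for a convex reformulation to compete with the perspective bound. For each fixed $r$ and $\varepsilon$, polynomially many SDPs of polynomial size produce one QCCR that retains the bound of [21] and matches all decompositions with $r$ negative eigenvalues, up to the losses in (2).

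The results concern the root bound and are theoretical. The SDPs of Theorem 3 are far too large to solve as stated, and we report no computations. The single cover of Theorem 4, with $r=1$ or $2$, is the natural version to test. We leave open whether the guarantee of Theorem 3 can be obtained with effort polynomial in $1/\varepsilon$.
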